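\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\crefname{algocf}{Algorithm}{Algorithms}
\Crefname{algocf}{Algorithm}{Algorithms}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rt}{\mathrm{root}}
\renewcommand{\lg}{\log_2}
\SetKwProg{Proc}{procedure}{}{}

\title{Entropic Sampling of Words with Prescribed Letter Counts from Any Fixed Unambiguous Context-Free Language in Expected Linear Time}
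\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix an unambiguous context-free language.
Given letter counts with sum $n$, we draw an exactly uniform word of the language with these counts in $O(n)$ expected steps of a multitape Turing machine.
The sampler reads on average at most $\Ent+2+1/n$ fair bits, where $\Ent$ is the binary logarithm of the number of such words; the constant $2$ cannot be lowered in general.
The grammar may be reducible or periodic, and the counts may have different orders of magnitude or lie on the boundary of the feasible region.
The constant in the time bound depends on the language only.
Earlier linear-time entropic samplers dealt either with prescribed counts and no grammar, or with a grammar and a prescribed size, and were optimal to first order.

The proof rests on a counting theorem.
For a fixed grammar, the number of derivation trees with at most $n$ nodes whose rule counts satisfy linear inequalities with fixed coefficients can be computed within relative error $2^{-p}$ in deterministic time polynomial in $\log n$ and $p$.
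The same method gives access to any letter of the random word in time polylogarithmic in $n$, with high probability, without writing the word.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $L$ be a language over the alphabet $\{0,\dots,r\}$, and let $k(w)\in\mathbb N^{r+1}$ be the vector of the numbers of occurrences of the letters in a word $w$.
For a vector $k$ with sum $n\ge1$, put
\[
\W_L(k)=\{w\in L:\ k(w)=k\},\qquad \Ent=\lg|\W_L(k)|.
\]
The problem is to turn fair random bits into an exactly uniform element of $\W_L(k)$.
This takes time $\Omega(n)$, the length of the output, and at least $\Ent$ random bits on average.
Knuth and Yao~\cite{KY} showed that $\Ent+2$ bits suffice when time is not counted.
We ask for which languages, and for which counts, linear time and this number of bits can be had together.

Two cases have recently been settled to first order by Bodini and Durand.
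When $L$ contains all the words, they reach $(1+O(1/\log n))\Ent$ bits in linear time over a fixed alphabet, for all counts, and they ask whether the relative excess can be made $o(1/\log n)$~\cite{BDwords}.
For the trees of a context-free specification, when only the size is prescribed and the entropy is linear in it, they reach $\Ent+o(\Ent)$ bits in linear time~\cite{BDtrees}.
This second result builds on the first and on the sampler of Sportiello~\cite{Sportiello} for irreducible specifications.

With both a grammar and prescribed counts, the general methods that we know are far from linear, even if random bits are free.
Over $q=r+1$ letters, the recursive method needs $\Theta(n^{2q})$ arithmetic operations for a context-free language and $\Theta(n^q)$ for a regular one~\cite{DPT}; a linear number of operations is known for regular languages on two letters~\cite{BMR}.
The multidimensional Boltzmann sampler of Bodini and Ponty~\cite{BP} takes time $O(n^{2+q/2})$ for an exact size and exact counts.
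Its analysis uses a Gaussian limit law, obtained under strong connectivity and aperiodicity assumptions, and leaves aside the grammars in which several components compete.
We show that unambiguity is the only assumption needed.

\begin{theorem}[special case of \cref{thm:main}]\label{thm:intro}
For every fixed unambiguous context-free language $L$, there is a multitape Turing machine that, given any $k$ with $\W_L(k)\ne\emptyset$, writes a uniform word of $\W_L(k)$ in $O(n)$ expected steps and reads at most $\Ent+2+1/n$ random bits on average.
\end{theorem}

The full statement allows linear inequalities between the counts, so that it also covers a prescribed size or tolerance windows.
Over a fixed alphabet, it answers the question of~\cite{BDwords}, in the machine model of that paper (\cref{cor:words}).
It does not cover alphabets that grow with $n$, which are treated in~\cite{BDwords}, nor the weighted distributions allowed in~\cite{BDtrees}.

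The main difficulty is to count.
The asymptotic form of $|\W_L(k)|$ changes with the structure of the grammar and with the relative sizes of the counts, and we need estimates that are valid in all the regimes and between them.
We replace asymptotic formulas by an algorithm.

\begin{theorem}[consequence of \cref{thm:count}]\label{thm:introcount}
For every fixed unambiguous context-free language $L$, the number $|\W_L(k)|$ can be computed in floating point, within relative error $2^{-p}$, in deterministic time polynomial in $\log n$ and $p$.
\end{theorem}

By Lagrange inversion, this number is a sum of products of multinomial coefficients, with a determinantal factor, over the integer points of a polytope of fixed dimension.
The number of significant terms can be a high power of $n$, and they need not gather around one point.
We show that, in each dyadic box, they lie in a single polytope on which the summand is close to a single polynomial of low degree.
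Barvinok's algorithm~\cite{Barvinok,DHKW} then sums this polynomial exactly.
For finite automata, the same kind of sum was used by Haase, Kiefer and Lohrey~\cite{HKL} to place exact counting in the counting hierarchy.
Sums of polynomials over polytopes also appear in recent work on counting knapsack solutions~\cite{CMMZ}.

The sampler decodes a uniform integer by a bijection, and this is why it loses no entropy after its first draw.
It cuts the derivation tree into balanced pieces, and splits the rank of a piece into the ranks of its parts.
We design the bijection so that, for almost all ranks, splitting a piece of size $s$ only involves the leading $O(\log s)$ bits of its rank.
The other bits are not drawn until a smaller piece needs them.
Several ingredients of this construction are classical.
Balanced cuts of derivation trees and of expressions go back to~\cite{LSH,Brent}.
Bernardi and Gim\'enez~\cite{BG} used divide and conquer to sample regular languages, with prescribed length, in linear time.
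Floating-point sampling with a rare exact computation is due to Denise and Zimmermann~\cite{DZ}.
The representation of a rank by a short leading part followed by raw bits is that of Immink's enumerative coding~\cite{Immink} and of the spill-over codes of P\u{a}tra\c{s}cu~\cite{Patrascu}; these codes have a small redundancy, which we remove by completing them into a bijection.

\Cref{sec:algorithm} presents the sampler and states the results, and \cref{sec:model} collects the tools.
The counting theorem is proved in \cref{sec:count} and the splitting of ranks is analysed in \cref{sec:split}.
\Cref{sec:proof} completes the proofs, and \cref{sec:conclusion} discusses their limits.

\section{The sampler}\label{sec:algorithm}

We fix an unambiguous context-free language $L$ and an integer matrix $M$ with $r+1$ columns.
All the constants may depend on $L$ and $M$.
The input is an integer $n\ge2$ and an integer vector $b$ with entries of $O(\log n)$ bits, and the target set is
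\[
\W=\{w\in L:\ 1\le|w|\le n,\ Mk(w)\le b\},\qquad \Ent=\lg|\W|.
\]
Prescribing a count, or the length, takes two rows of $M$.
Let $G$ be an unambiguous grammar in Chomsky normal form for the non-empty words of $L$, with start symbol $S$.
We identify these words with their derivation trees.

A \emph{piece} is either a \emph{tree}, that is, a derivation tree of $A\Rightarrow^*w$, or a \emph{context}, that is, a derivation tree of $A\Rightarrow^*wBw'$.
Here $A$ and $B$ are nonterminals, $w$ and $w'$ are words, and the unexpanded leaf $B$ is the \emph{hole}.
The \emph{type} of the piece is $(A,k(w))$ in the first case and $(A,B,k(w),k(w'))$ in the second, and its \emph{size} is its number of letters.
We write $\Pc_\alpha$ for the set of pieces of type $\alpha$, and $N_\alpha=|\Pc_\alpha|$.
Trees of size $1$ and contexts of size $0$ (bare holes) are \emph{atomic}; an atomic piece is the only one of its type.

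Consider a non-atomic piece of size $s$.
Let $v$ be its deepest node with more than $s/2$ letters below it, where, in a context, only the nodes on the path from the root to the hole are considered.
The node $v$ carries a rule $X\to YZ$.
Removing it leaves three pieces: the context $\pi_0$ above $v$, and the pieces $\pi_1$ and $\pi_2$ rooted at the children of $v$.
Their sizes satisfy the following conditions.
\begin{equation}\label{eq:balanced}
\parbox{0.82\textwidth}{The context $\pi_0$ has size less than $s/2$. If the piece is a tree, then $\pi_1$ and $\pi_2$ have size at most $s/2$. If it is a context, then the one of $\pi_1,\pi_2$ that contains the hole has size at most $s/2$.}
\end{equation}
A \emph{cut} of a type $\alpha$ is a tuple $c=(X\to YZ,\alpha_0,\alpha_1,\alpha_2)$ of a rule and three types that fit together into the type $\alpha$ and satisfy~\eqref{eq:balanced}.

\begin{example}\label{ex:cut}
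Take the rules $S\to\mathtt a$, $S\to BT$, $T\to SS$ and $B\to\mathtt b$, which generate the preorder codes of binary trees, and the word $\mathtt{bbaaa}$.
The node $v$ derives the factor $\mathtt{baa}$, and the three pieces derive $\mathtt bS\mathtt a$, $\mathtt b$ and $\mathtt{aa}$.
The context $\mathtt bS\mathtt a$ is in turn cut at its root, into a bare hole, the tree $B\Rightarrow\mathtt b$ and the context $T\Rightarrow^*S\mathtt a$.
\end{example}

\begin{lemma}\label{lem:cut}
For a non-atomic type $\alpha$, cutting is a bijection from $\Pc_\alpha$ onto the disjoint union, over the cuts of $\alpha$, of the sets $\Pc_{\alpha_0}\times\Pc_{\alpha_1}\times\Pc_{\alpha_2}$.
\end{lemma}

\begin{proof}
Gluing the three pieces at a node carrying the rule undoes the cutting.
Conversely, glue any three pieces whose types form a cut.
By~\eqref{eq:balanced}, the new node has more than $s/2$ letters below it, and no child of it that is considered has as many.
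The nodes with more than $s/2$ letters form a path from the root, so that the new node is the one at which the piece is cut.
\end{proof}

We treat $\W$ as one more non-atomic type, called $\rt$, of size $n$.
It has one cut for each vector $k$ allowed by the constraints; in this cut, $\alpha_0=(S,k)$, and $\alpha_1,\alpha_2$ are bare holes, which are ignored.
\Cref{lem:cut} then holds for $\rt$ too.
Cutting repeatedly, we associate with each word of $\W$ a ternary tree of pieces, its \emph{decomposition}.

\begin{lemma}\label{lem:sizes}
In a decomposition, a piece of size $s$ has height $O(\log(s+2))$.
For each constant $\kappa\ge0$, the sum of $\lg^\kappa(s+2)$ over all the pieces is $O(n)$.
\end{lemma}

\begin{proof}
Leave $\rt$ aside.
A part of a piece has at most half its size, except for the part of a context that is a tree.
The size is therefore at least halved every two steps, which gives the first claim.
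Among the pieces with size in $[2^j,2^{j+1})$, those with no ancestor in this range have disjoint sets of letters, and each has at most one descendant in the range.
Hence there are at most $2n/2^j$ such pieces.
The pieces of size $0$ are children of pieces of positive size, so that there are $O(n)$ of them, and $\sum_j(j+2)^\kappa2^{-j}$ converges.
\end{proof}

Intervals such as $[0,N)$ are sets of integers from now on, except in \cref{sec:count}.
For each non-atomic type, \cref{sec:split} defines a bijection
\begin{equation}\label{eq:psi}
\Psi_\alpha:\ [0,N_\alpha)\longrightarrow\bigsqcup_{c}\ \{c\}\times[0,N_{\alpha_0})\times[0,N_{\alpha_1})\times[0,N_{\alpha_2}).
\end{equation}
By \cref{lem:cut} and induction, these maps put $[0,N_\alpha)$ in bijection with $\Pc_\alpha$.
The integer that corresponds to a piece is its \emph{rank}.

The sampler only knows the leading bits of a rank.
It represents a piece by a \emph{record} $(\alpha,I)$, where $I=[u2^g,(u+1)2^g)\subseteq[0,N_\alpha)$ is a dyadic interval, stored as the pair $(u,g)$.
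To \emph{halve} $I$ is to read a random bit and keep the corresponding half.
The procedure \textsc{Split}$(\alpha,I)$ of \cref{sec:split} halves $I$ some number of times, and stops at an interval whose image under $\Psi_\alpha$ has the form $\{c\}\times I_0\times I_1\times I_2$, with dyadic intervals $I_i$.
It returns the three records $(\alpha_i,I_i)$.

The first interval is drawn as follows.
Using \cref{thm:count}, we compute integers $\mu\le\mu^+$ and $f$, all of $O(\log n)$ bits, such that $\mu2^f\le|\W|\le\mu^+2^f$ and $\mu^+/\mu$ is very close to $1$.
We then draw the leading part of a uniform integer of $[0,\mu^+2^f)$, and look further only if it is not clear that this integer is less than $|\W|$.
\Cref{alg:main} gives the whole sampler.
It uses a stack of postponed records in order to write the word from left to right.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\textsc{Sample}$(n,b)$}\label{alg:main}
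compute $\mu$, $\mu^+$ and $f$ (\cref{sec:proof}); if $\mu=0$, report that $\W$ is empty and stop\;
\Repeat{$I\subseteq[0,|\W|)$, \textnormal{which is known to hold if $u<\mu$}}{
  $u\leftarrow$ a uniform integer of $[0,\mu^+)$; $I\leftarrow[u2^f,(u+1)2^f)$\;
  \lIf{$u\ge\mu$}{halve $I$ down to a single integer, and compute $|\W|$ exactly}
}
$(R_0,R_1,R_2)\leftarrow$ \textsc{Split}$(\rt,I)$; \textsc{Tree}$(R_0)$\;
\BlankLine
\Proc{\textnormal{\textsc{Tree}$(R)$}}{
  \lIf{$R$ is atomic}{write its letter and \Return}
  $(R_0,R_1,R_2)\leftarrow$ \textsc{Split}$(R)$; push a marker\;
  \textsc{Context}$(R_0)$; \textsc{Tree}$(R_1)$; \textsc{Tree}$(R_2)$\;
  \lWhile{the top of the stack is not a marker}{pop a record $R'$ and call \textsc{Tree}$(R')$}
  pop the marker\;
}
\Proc{\textnormal{\textsc{Context}$(R)$}}{
  \lIf{$R$ is atomic}{\Return}
  $(R_0,R_1,R_2)\leftarrow$ \textsc{Split}$(R)$; \textsc{Context}$(R_0)$\;
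  \lIf{$R_1$ is a context}{push $R_2$; \textsc{Context}$(R_1)$}
  \lElse{\textsc{Tree}$(R_1)$; \textsc{Context}$(R_2)$}
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix an unambiguous context-free language $L$ and an integer matrix $M$.
For all $n$ and $b$, \cref{alg:main} decides whether $\W$ is empty, and, if it is not, the following holds.
\begin{enumerate}[label=(\roman*)]
\item The output is uniform on $\W$.
\item The number $F$ of random bits read satisfies $\Ent\le\E F\le\Ent+2+1/n$.
\item The expected number of steps on a multitape Turing machine is $O(n)$, with a constant that depends only on $L$ and $M$.
\end{enumerate}
\end{theorem}

The theorem applies to the trees of any fixed context-free specification, with linear constraints on the numbers of nodes of each production and with $n$ a bound on the number of nodes.
Indeed, the sequences of productions read in preorder form an unambiguous context-free language.
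For the language of all words, we obtain the following.

\begin{corollary}\label{cor:words}
Over a fixed alphabet, a uniform word with prescribed letter counts can be sampled with at most $\Ent+2+1/n$ random bits and $O(n)$ bit operations on average in the bit-RAM of~\cite{BDwords}.
For the counts $(n-1,1)$ with $n=2^j+1$, every sampler reads at least $\Ent+2-o(1)$ bits on average.
\end{corollary}

A relative excess $o(1/\log n)$ is thus achieved in linear time whenever $\Ent/\log n\to\infty$, and no sampler achieves it for all counts.

The pieces can also be split in any other order.
This gives local access to the random word, in the spirit of~\cite{GGN} and of the generator of Dyck paths of~\cite{BRY}.

\begin{theorem}\label{thm:local}
Fix $L$ and $M$ as above, and a constant $C$.
There is a randomised data structure, on a random-access machine, that is initialised with $n$ and $b$ such that $\W\ne\emptyset$, and answers any adaptive sequence of queries consistently with one exactly uniform word $w\in\W$.
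A query asks for $|w|$, for a letter $w_i$, or for the counts $k(w_1\cdots w_i)$.
With probability at least $1-n^{-C}$, the initialisation and all the queries take time $\log^{O(1)}n$ each.
\end{theorem}

\section{Model and tools}\label{sec:model}

Our machine is a multitape Turing machine with an instruction that reads a fresh fair bit, and its cost is its number of steps.
Integers are written in binary.
The only fact needed about random bits is the following one.

\begin{lemma}[\cite{KY,Lumbroso}]\label{lem:ky}
A sampler for the uniform distribution on $m$ objects reads at least $\lg m$ bits on average, and reads more than $t$ bits with probability at least $(2^t\bmod m)2^{-t}$.
The Fast Dice Roller attains the second bound for every $t\ge0$, reads at most $\lg m+2$ bits on average, and takes expected time polynomial in $\log(m+1)$.
\end{lemma}

\Cref{alg:main} draws $u$ with the Fast Dice Roller.

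Large integers are handled in floating point.
For $p\ge1$, a \emph{$p$-approximation} of an integer $Z\ge0$ is a number $\mu2^f$, given by integers $\mu,f\ge0$, such that
\[
(1-2^{-p})Z\le\mu2^f\le Z,\qquad \mu<2^{p+2},\qquad (\mu,f)=(Z,0)\ \text{ if }\mu<2^{p+1}.
\]
It equals $Z$ when $2^p>Z$.
One is easily obtained from any number $Y$, given as a rational times a power of two, with $|Y-Z|\le2^{-p-5}Z$.
If $Y<2^{p+3}$, rounding $Y$ gives $Z$; otherwise $(1-2^{-p-5})Y$ is a lower bound on $Z$ that exceeds $2^{p+2}$.
In both cases we keep the $p+2$ leading binary digits.

We next recall how to count derivation trees with given rule counts.
Consider any context-free grammar, with start symbol $S$ and $d$ rules; a \emph{node} of a derivation tree is an application of a rule.
For $x\in\mathbb R^d$, let $n_A(x)$ be the sum of the $x_\rho$ over the rules $\rho$ with left side $A$.
Let $e_{AB}(x)$ be the same sum, with each $x_\rho$ multiplied by the number of occurrences of $B$ in the right side of $\rho$.
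The rule counts of a derivation tree satisfy the \emph{balance equations}
\begin{equation}\label{eq:balance}
n_B(x)=[B=S]+\sum_Ae_{AB}(x)\qquad\text{for every nonterminal }B.
\end{equation}
Call the grammar \emph{connected} if every nonterminal has a rule and is reachable from $S$.
The next formula is classical (see~\cite{CL}), and we recall its derivation.

\begin{lemma}\label{lem:formula}
Let the grammar be connected, and let $x$ be a vector of positive integers satisfying~\eqref{eq:balance}.
The number of derivation trees with rule counts $x$ is $t(x)=D(x)\,\omega(x)$, where
\[
D(x)=\det\big([A=B]\,n_A(x)-e_{AB}(x)\big)_{A,B},\qquad
\omega(x)=\frac{\prod_A(n_A(x)-1)!}{\prod_\rho x_\rho!}.
\]
Moreover, $1\le D(x)\le\prod_An_A(x)$.
\end{lemma}

\begin{proof}
Let $\phi_A(z)$ be the sum, over the rules $\rho$ with left side $A$, of an indeterminate $y_\rho$ times the product of the variables $z_B$ of the nonterminals in the right side.
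By the Lagrange--Good formula~\cite{Good,Gessel}, $t(x)$ is the coefficient of $y^x\prod_Az_A^{n_A}$ in
\[
z_S\det\Big([A=B]\,\phi_A^{n_A}-\frac{z_B}{n_A}\,\frac{\partial\phi_A^{n_A}}{\partial z_B}\Big)_{A,B}.
\]
(The usual assumption $\phi_A(0)\ne0$ is met by adding rules that are used $0$ times.)
Different rows involve different indeterminates $y_\rho$.
Extracting their powers turns the entry $(A,B)$ into $[A=B]-e_{AB}/n_A$, multiplied by $\prod_{B'}z_{B'}^{e_{AB'}}$ and by the multinomial coefficient of the rules of $A$.
By~\eqref{eq:balance}, the powers of $z$ are the required ones, and the formula follows.

Now draw $e_{AB}$ arcs from $A$ to $B$, and one arc from a new vertex to $S$.
The in-degree of $B$ is $n_B$, so that, by the matrix-tree theorem, $D(x)$ counts the spanning arborescences directed away from the new vertex.
There is one by connectivity, and each is determined by one incoming arc per nonterminal.
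\end{proof}

We use three results on polytopes $Q\subset\mathbb R^d$, given by rational inequalities, with $d$ fixed.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P:sum} The sum over $Q\cap\Z^d$ of a polynomial with rational coefficients can be computed exactly, in time polynomial in its degree and in the bit sizes of $Q$ and of the coefficients~\cite{Barvinok,DHKW}. In particular, one can test whether $Q$ has an integer point.
\item\label{P:prox} If $Q$ has an integer point, and is defined by an integer matrix whose minors are at most $\Delta$ in absolute value, then every point of $Q$ is within $\ell^\infty$-distance $d\Delta$ of an integer point of $Q$. This is the proximity theorem of~\cite{CGST} for the zero objective.
\item\label{P:max} A concave function that is $K$-Lipschitz near $Q$, and can be evaluated to any precision in polynomial time, can be maximised over $Q$ within $\eta$, at a rational point of $Q$, in time polynomial in $\log(K/\eta)$ and in the bit size of $Q$. This is the ellipsoid method~\cite[Ch.~4]{GLS}, run in the affine hull of $Q$.
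\end{enumerate}

The last tool lets us apply~\ref{P:sum} to factorials.

\begin{lemma}\label{lem:stirling}
Given integers $a,p\ge1$, one can compute, in time polynomial in $\log a$ and $p$, a rational polynomial of degree $(p+\log a)^{O(1)}$ that is within $2^{-p}$ of $\ln u!$ at every integer $u$ with $a\le u\le2a$.
The same holds for $\ln(u-1)!$.
\end{lemma}

\begin{proof}
If $a\le p$, interpolate rational approximations of the $a+1$ values.
Otherwise use Stirling's series, with the Bernoulli numbers $B_{2j}$:
\[
\ln u!=\big(u+\tfrac12\big)\ln u-u+\tfrac12\ln2\pi+\sum_{j=1}^p\frac{B_{2j}}{2j(2j-1)u^{2j-1}}+\mathit{rem}.
\]
The remainder is bounded by the first omitted term, hence by $4(2p)!/\big((2\pi)^{2p+2}u^{2p+1}\big)\le\pi^{-2p}$.
Replace $\ln u$ and $1/u$ by their Taylor polynomials of degree $J$ at $3a/2$, whose errors are $O(3^{-J})$ between $a$ and $2a$.
The formula magnifies these errors by at most $a\,2^{p^{O(1)}}$, so that a polynomial value of $J$, and polynomially many digits of the constants, suffice.
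For $\ln(u-1)!$, subtract $\ln u$.
\end{proof}

\section{Counting: one polytope and one polynomial per box}\label{sec:count}

In this section the grammar is arbitrary, and may be ambiguous.

\begin{theorem}\label{thm:count}
Fix a context-free grammar with $d$ rules, and an integer matrix $M'$ with $d$ columns.
Given $n\ge2$, $p\ge1$ and an integer vector $b$, let $Z$ be the number of derivation trees with at most $n$ nodes whose vector $x$ of rule counts satisfies $M'x\le b$.
A $p$-approximation of $Z$ can be computed deterministically in time polynomial in $\log n$, $p$ and the bit size of $b$.
\end{theorem}

\Cref{thm:introcount} follows: in Chomsky normal form, the tree of a word of length $n$ has $2n-1$ nodes, and the letter counts are linear in the rule counts.

We first divide the trees into few classes, and approximate the size of each class.
The rules used by a tree form a connected grammar, and there are $O(1)$ possible sets of rules.
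We may thus assume that the grammar is connected and that all its rules are used.
We then fix powers of two $a_\rho$ such that $a_\rho\le x_\rho\le2a_\rho-1$, which leaves at most $(1+\lg n)^d$ cases.
Let $Q\subset\mathbb R^d$ be defined by these inequalities, by~\eqref{eq:balance}, by $\sum_\rho x_\rho\le n$ and by $M'x\le b$.
Only the right-hand sides of this system depend on the input.
We discard $Q$ if it has no integer point, and it remains to approximate
\[
Z_Q=\sum_{x\in Q\cap\Z^d}t(x).
\]

Write $A(\rho)$ for the left side of $\rho$.
The order of magnitude of $t(x)$ is governed by the concave function
\[
\Phi(x)=\sum_\rho x_\rho\ln\frac{n_{A(\rho)}(x)}{x_\rho},\qquad\text{with}\qquad
\frac{\partial\Phi}{\partial x_\rho}=\ln\frac{n_{A(\rho)}(x)}{x_\rho}\in[0,\ln n]\ \text{ on }Q.
\]
Indeed, \cref{lem:formula} and the usual bounds on multinomial coefficients~\cite[Thm.~11.1.3]{CT} give
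\begin{equation}\label{eq:types}
(n+1)^{-2d}e^{\Phi(x)}\le\omega(x)\le t(x)\le e^{\Phi(x)}\qquad(x\in Q\cap\Z^d).
\end{equation}

The function $\Phi$ need not be strictly concave on $Q$.
For the language $\{\mathtt a,\mathtt b\}^*\mathtt c\{\mathtt a,\mathtt b\}^*$, for instance, the position of $\mathtt c$ is uniform, and the significant terms are spread along a segment of length of order $n$.
The next lemma encloses these terms in a polytope, whatever their shape.

\begin{lemma}\label{lem:local}
Given an integer $\Lambda\ge1$, one can compute, in time polynomial in $\Lambda$ and in the bit size of $Q$, a rational point $y\in Q$ and a rational polytope $\Pi\subseteq Q$ such that
\begin{enumerate}[label=(\roman*)]
\item $\Phi(x)\le\Phi(y)-\Lambda$ for $x\in Q\setminus\Pi$;
\item $|\Phi(x)-\Phi(y)|=O(\Lambda)$ for $x\in\Pi$;
\item $Z_Q\ge n^{-O(1)}e^{\Phi(y)}$.
\end{enumerate}
\end{lemma}

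\begin{proof}
By~\ref{P:max}, we compute $y\in Q$ with $\Phi(y)\ge\max_Q\Phi-1/(36n)$.
Put
\[
q_\rho=\frac{y_\rho}{n_{A(\rho)}(y)},\qquad
\varphi(x)=-\sum_\rho x_\rho\ln q_\rho,\qquad
\hat x_\rho=q_\rho\,n_{A(\rho)}(x).
\]
Both $\varphi(x)$ and $\hat x$ are linear in $x$, and we have $\varphi(y)=\Phi(y)$ and $\hat y=y$.
Since $\sum_\rho\hat x_\rho=\sum_\rho x_\rho$,
\[
\varphi(x)-\Phi(x)=\sum_\rho\Big(x_\rho\ln\frac{x_\rho}{\hat x_\rho}-x_\rho+\hat x_\rho\Big).
\]
By Taylor's formula, the term of index $\rho$ equals $(x_\rho-\hat x_\rho)^2/(2\xi)$ for some $\xi$ between $x_\rho$ and $\hat x_\rho$.
For $x\in Q$, the ratios $n_A(x)/n_A(y)$ lie in $[1/2,2]$, so that $x_\rho$ and $\hat x_\rho$ lie in $[a_\rho/2,4a_\rho]$, and $|x_\rho-\hat x_\rho|\le3a_\rho$.
Hence, on $Q$,
\begin{equation}\label{eq:chi}
\frac{\chi(x)}8\le\varphi(x)-\Phi(x)\le\chi(x)\le9n,\qquad\text{where}\quad
\chi(x)=\sum_\rho\frac{(x_\rho-\hat x_\rho)^2}{a_\rho}.
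\end{equation}

We claim that
\begin{equation}\label{eq:gap}
\varphi(x)\le\Phi(y)+1\qquad(x\in Q).
\end{equation}
Let $\eta=1/(18n)$ and $x'=y+\eta(x-y)\in Q$.
As $\hat y=y$, we have $\chi(x')=\eta^2\chi(x)\le9n\eta^2=\eta/2$.
By the choice of $y$ and by~\eqref{eq:chi},
\[
\Phi(y)+\eta/2\ge\Phi(x')\ge\varphi(x')-\eta/2=\Phi(y)+\eta\big(\varphi(x)-\Phi(y)\big)-\eta/2,
\]
which proves~\eqref{eq:gap}.

Let $\varphi'$ be a rational linear form that is within $1/2$ of $\varphi$ on $Q$.
We define $\Pi$ as the set of the points $x\in Q$ such that
\[
\varphi'(x)\ge\varphi'(y)-\Lambda-1
\qquad\text{and}\qquad
|x_\rho-\hat x_\rho|\le\Big\lceil\sqrt{8(\Lambda+1)a_\rho}\,\Big\rceil\ \text{ for all }\rho.
\]
If $x\in Q$ violates the first condition, then $\Phi(x)\le\varphi(x)<\Phi(y)-\Lambda$.
If it violates the second one, then $\chi(x)>8(\Lambda+1)$, and the same bound follows from~\eqref{eq:chi} and~\eqref{eq:gap}.
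This proves (i).
On $\Pi$, we have $-\Lambda-2\le\varphi(x)-\Phi(y)\le1$ and $\chi(x)\le32d(\Lambda+1)$, and~\eqref{eq:chi} gives (ii).

Finally, the matrix that defines $Q$ is fixed, so that~\ref{P:prox} provides an integer point $x^\circ\in Q$ at distance $O(1)$ from $y$.
The bound on the gradient gives $\Phi(x^\circ)\ge\Phi(y)-O(\log n)$, and (iii) follows from~\eqref{eq:types}.
\end{proof}

On $\Pi$, the logarithm of $\omega$ is close to a polynomial and stays in a short interval.
Its exponential is therefore close to a polynomial as well.

\begin{proof}[Proof of \cref{thm:count}]
It suffices to compute each $Z_Q$ within relative error $O(2^{-p})$.
We then increase $p$ by a constant, add the results in floating point, and round as in \cref{sec:model}.

The polytope $Q$ has at most $n^d$ integer points.
By~\eqref{eq:types} and \cref{lem:local}(i) and (iii), those outside $\Pi$ contribute at most $n^de^{\Phi(y)-\Lambda}\le n^{O(1)}e^{-\Lambda}Z_Q$.
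We take $\Lambda=\Theta(p+\log n)$ so that this is at most $2^{-p}Z_Q$.

Compute an integer $m$ with $|m\ln2-\Phi(y)|\le1$.
On $Q$, each $x_\rho$ and each $n_A(x)$ stays between a known positive integer and its double.
\Cref{lem:stirling}, applied to each factorial of $\omega$, thus gives a rational polynomial $P$ with
\[
\big|P(x)-\ln\big(2^{-m}\omega(x)\big)\big|\le2^{-p}\qquad(x\in Q\cap\Z^d).
\]
By~\eqref{eq:types} and \cref{lem:local}(ii), there is an integer $\Lambda'=O(\Lambda)$ such that $|P(x)|\le\Lambda'$ on $\Pi\cap\Z^d$.
Let $J=6\Lambda'+p$ and $\exp_J(u)=\sum_{j<J}u^j/j!$.
For $|u|\le\Lambda'$,
\[
\big|e^{-u}\exp_J(u)-1\big|\le e^{2\Lambda'}\frac{\Lambda'^J}{J!}\le e^{2\Lambda'}\Big(\frac{e\Lambda'}J\Big)^J\le e^{2\Lambda'}2^{-J}\le2^{-p}.
\]
As $D(x)>0$ at the integer points of $Q$, we obtain
\[
2^m\sum_{x\in\Pi\cap\Z^d}D(x)\exp_J\big(P(x)\big)=\big(1+O(2^{-p})\big)Z_Q.
\]
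The summand is a polynomial in $d$ variables, whose degree and whose coefficient sizes are polynomial in $p$ and $\log n$.
Since $d$ is fixed, it can be expanded in polynomial time, and~\ref{P:sum} computes the sum exactly.
\end{proof}

\section{Splitting a rank from its leading bits}\label{sec:split}

We return to the grammar $G$ of \cref{sec:algorithm}.
In this section, $\alpha$ is a non-atomic type of size $s$, possibly $\rt$, with $N=N_\alpha\ge1$, and $p\ge2$ is an integer.
A piece is determined by the list of its rules in preorder, so that $\lg N=O(s)$.

A cut is described by a fixed number $d_0$ of non-negative integers: its rule, the side of the hole, and the count vectors of its three types.
Reading them as digits in base $s+O(1)$, we identify the cuts with some of the integers of $[0,K)$, where $K=O(s^{d_0})$.
Let $N(c)=N_{\alpha_0}N_{\alpha_1}N_{\alpha_2}$ if $c$ is a cut and $N(c)=0$ otherwise, and put
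\[
T(c)=\sum_{c'<c}N(c')\qquad(0\le c\le K),
\]
so that $T(0)=0$ and $T(K)=N$.

\begin{lemma}\label{lem:prefix}
A $p$-approximation of $T(c)$, and in particular of $N$, can be computed deterministically in time polynomial in $p$ and $\log(s+2)$.
\end{lemma}

\begin{proof}
Contexts are the derivation trees of a fixed grammar.
To see this, take a left copy and a right copy of $G$, with nonterminals $X^{\mathrm l}$ and $X^{\mathrm r}$.
For a hole $B$, add nonterminals $X^B$, a rule that rewrites $B^B$ into the empty word, and the rules $X^B\to Y^BZ^{\mathrm r}$ and $X^B\to Y^{\mathrm l}Z^B$ for each rule $X\to YZ$.
The trees rooted at $A^B$ are the contexts with root $A$ and hole $B$, and their left and right letter counts are linear in the rule counts.

Fix the rule of the cut and the side of the hole.
Taking three disjoint copies of these grammars and a new start rule, we see that the triples $(\pi_0,\pi_1,\pi_2)$ are also the derivation trees of a fixed grammar; those of total size $s$ have $O(s)$ nodes.
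The conditions that define a cut of $\alpha$ are linear in the rule counts, with fixed coefficients.
For $c<K$, the condition $c'<c$ divides into $d_0$ cases, according to the first digit at which $c'$ and $c$ differ, and each case is again such a linear system.
Hence $T(c)$ is a sum of $O(1)$ numbers to which \cref{thm:count} applies.
For $\rt$, the same argument applies to $G$ itself.
\end{proof}

We write $\tilde T(c)$ and $\tilde N_\alpha$ for the $p$-approximations returned by this algorithm; for an atomic type, $\tilde N_\alpha=N_\alpha$.
Running it with a precision larger than $\lg N$ gives the exact values.

We can now define $\Psi_\alpha$.
Let $c$ be a cut with $N(c)>0$.
For $i=0,1,2$, write $N_i=N_{\alpha_i}$ and $\tilde N_i=\mu_i2^{f_i}$, and let $\mu=\mu_0\mu_1\mu_2$ and $f=f_0+f_1+f_2$.
We first define a bijection
\[
\theta_c:\ [0,N(c))\longrightarrow[0,N_0)\times[0,N_1)\times[0,N_2).
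\]
If $V<\mu2^f$, write $V=v2^f+z$ with $0\le z<2^f$, and $v=(v_0\mu_1+v_1)\mu_2+v_2$ with $0\le v_i<\mu_i$.
Divide the $f$ binary digits of $z$ into consecutive blocks $z_0,z_1,z_2$ of lengths $f_0,f_1,f_2$, and set
\begin{equation}\label{eq:theta}
\theta_c(V)=\big(v_02^{f_0}+z_0,\ v_12^{f_1}+z_1,\ v_22^{f_2}+z_2\big).
\end{equation}
These values fill the box $\prod_i[0,\tilde N_i)$.
The remaining integers $V$ enumerate, one box after the other and in lexicographic order within a box, the three boxes that form its complement:
\[
\prod_{i<j}[0,\tilde N_i)\times[\tilde N_j,N_j)\times\prod_{i>j}[0,N_i),\qquad j=0,1,2.
\]

The ranks of the cut $c$ are the $N(c)$ consecutive integers of $[T(c),T(c+1))$.
Subtracting $T(c)$ from them would require all the digits of $T(c)$.
However, subtracting any integer and reducing modulo $N(c)$ also maps them bijectively onto $[0,N(c))$, and we are free to choose an integer with few significant digits.
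Let $\Delta_c$ be $\tilde T(c)$ rounded down to a multiple of $2^f$, and define
\begin{equation}\label{eq:def}
\Psi_\alpha(U)=\Big(c,\ \theta_c\big((U-\Delta_c)\bmod N(c)\big)\Big)\qquad\text{for }T(c)\le U<T(c+1).
\end{equation}
This is a bijection of the form~\eqref{eq:psi}.

The \emph{exact step} halves the interval $I$ down to a single integer $U$, finds $c$ by binary search on the exact values of $T$, and evaluates~\eqref{eq:def}.
It returns three intervals of length $1$, in time polynomial in $p$, $\log(s+2)$ and $\lg N$.
\Cref{alg:split} avoids this step unless $N$ is small or $U$ is close to one of the $T(c)$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\textsc{Split}$(\alpha,I)$, with precision $p$}\label{alg:split}
$\varepsilon\leftarrow2^{-p}$ times the least power of two that is at least $2\tilde N_\alpha$\;
\lIf{$\varepsilon<1$}{\Return the result of the exact step}
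halve $I$ until $|I|\le\varepsilon$, and let $j$ be the integer such that $I\subseteq[j\varepsilon,(j+1)\varepsilon)$\;
find by binary search $c\in[0,K)$ with $\tilde T(c)\le j\varepsilon$, and with $j\varepsilon<\tilde T(c+1)$ or $c=K-1$\;
\lIf{$\tilde T(c)>(j-1)\varepsilon$ or $\tilde T(c+1)<(j+6)\varepsilon$}{\Return the result of the exact step}
compute the $\mu_i$, the $f_i$ and $\Delta_c$; halve $I$ until $|I|\le2^f$\;
\Return the records $(\alpha_i,I_i)$, where $I_0\times I_1\times I_2$ is the image of $I-\Delta_c$ under~\eqref{eq:theta}\;
\end{algorithm}

The binary search does not need $\tilde T$ to be monotone.
It maintains two indices, the lower one with $\tilde T\le j\varepsilon$, and the upper one with $\tilde T>j\varepsilon$ or equal to $K$.
Call a rank $U\in[0,N)$ \emph{bad} if $\varepsilon\ge1$ and $U$ is within $7\varepsilon$ of one of $T(0),\dots,T(K)$.

\begin{lemma}\label{lem:split}
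Let $\ell=\lg(N/|I|)$ for the interval given to \cref{alg:split}, and let $I'$ be the interval that remains after all its halvings.
\begin{enumerate}[label=(\roman*)]
\item The returned intervals are dyadic, and $\Psi_\alpha(I')=\{c\}\times I_0\times I_1\times I_2$.
\item The proportion of bad ranks in $[0,N)$ is at most $60(K+1)2^{-p}$.
\item If $I'$ contains a rank that is not bad, the procedure reads $O(p)$ bits and takes at most $(\ell+1)(p+\log(s+2))^{O(1)}$ steps.
\item In all cases, it reads $O(s)$ bits and takes at most $(s+p)^{O(1)}$ steps.
\end{enumerate}
The constants do not depend on $p$.
\end{lemma}

\begin{proof}
Since $N/2\le\tilde N_\alpha\le N$, we have $2^{-p}N\le\varepsilon\le2^{2-p}N$, and hence $T(c)-\varepsilon\le\tilde T(c)\le T(c)$ for every $c$.
The exact step satisfies (i) and (iv).
If $\varepsilon<1$, then $N<2^p$, so that it satisfies (iii) as well, and no rank is bad.
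Assume from now on that $\varepsilon\ge1$.
There are at most $(K+1)(14\varepsilon+1)\le15(K+1)\varepsilon$ bad ranks, which gives (ii).

Suppose that the second test calls the exact step.
If $\tilde T(c)>(j-1)\varepsilon$, then $(j-1)\varepsilon<T(c)\le(j+1)\varepsilon$.
Otherwise $T(c+1)<(j+7)\varepsilon$, while $T(c+1)>j\varepsilon$, either by the choice of $c$ or because $T(K)=N$.
In both cases, all the ranks in $[j\varepsilon,(j+1)\varepsilon)$ are bad, and (iii) does not apply.

Suppose now that the exact step is not called.
Every $U\in I'$ satisfies
\[
T(c)\le j\varepsilon\le U<(j+1)\varepsilon\le T(c+1)-5\varepsilon,
\]
so that $c$ is the cut of $U$, and $N(c)\ge6\varepsilon$.
We have $2^f\le\varepsilon$: this is clear if $f=0$, and otherwise some $\mu_i$ is at least $2^{p+1}$, so that $2^f\le2^{-p}N(c)$.
Therefore $T(c)-2\varepsilon\le\Delta_c\le T(c)$, and
\begin{equation}\label{eq:fit}
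0\le U-\Delta_c<N(c)-3\varepsilon\le(1-2^{-p})^3N(c)\le\mu2^f.
\end{equation}
No reduction occurs in~\eqref{eq:def}, and $\theta_c$ is given by~\eqref{eq:theta}.
The interval $I'$ is dyadic, of length at most $2^f$, and $2^f$ divides $\Delta_c$.
As $U$ ranges over $I'$, the integer $v$ is thus constant, and $z$ ranges over the strings of $f$ bits with a given prefix.
Each block $z_i$ then ranges, independently of the others, over the strings with a given prefix, and (i) follows.

By~\eqref{eq:fit}, $\mu2^f\ge3\varepsilon$, while $\mu<2^{3p+6}$; hence $N/2^f\le2^{4p+6}$.
It follows that at most $4p+6$ bits are read, and that $j$, $\lfloor U/2^f\rfloor$ and $\Delta_c/2^f$ have $O(p)$ bits.
The procedure makes $O(\log(s+2))$ calls to \cref{lem:prefix}, and computes with integers of $O(p)$ bits and exponents of $O(\log(s+2))$ bits.
It also copies the at most $\ell+O(p)$ known digits of $U$, with a counter of $O(\log(s+2))$ bits.
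This proves (iii), and (iv) follows since $\ell\le\lg N=O(s)$ and at most $\lg N$ halvings are possible.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

We first fix the parameters.
A piece of size $s$ is split with precision $p=\lceil\gamma\lg(s+2)\rceil$.
For any constant $\gamma$, \cref{lem:split}(iv) bounds the cost of this split by $O((s+2)^a)$, with an exponent $a\ge2$ that does not depend on $\gamma$.
We take $\gamma=a+d_0$, so that the proportion of bad ranks is $O((s+2)^{-a})$.

For the first line of \cref{alg:main}, let $p_0=\lceil\gamma_0\lg n\rceil$ for a large constant $\gamma_0$, and let $\mu2^f$ be the $p_0$-approximation of $|\W|$.
It is zero exactly when $\W$ is empty.
We put $\mu^+=\mu$ if $\mu<2^{p_0+1}$, and $\mu^+=\mu+8$ otherwise.
By the definition of an approximation,
\begin{equation}\label{eq:root}
\mu2^f\le|\W|\le\mu^+2^f\le(1+\delta)\mu2^f,\qquad\text{where }\delta=2^{2-p_0}.
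\end{equation}

\begin{proof}[Proof of \cref{thm:main}]
We begin with the distribution of the output.
Consider an ideal run in which, at the end of the initial loop, an integer $U$ is drawn uniformly in $I$.
It determines a word of $\W$, its decomposition, and the ranks of all its pieces.
Whenever the algorithm halves an interval, the ideal run gives it the next binary digit of the rank of that piece.
We claim that, conditionally on what the algorithm has seen, the ranks of the pieces created and not yet split are independent and uniform in their intervals.
This holds at the start; it is preserved by a halving, and by the end of a split because of \cref{lem:split}(i).
Each digit given to the algorithm is therefore a fair bit independent of the past, and the ideal run has the same law as the real one.
The initial loop is a rejection from the uniform distribution on $[0,\mu^+2^f)$, so that $U$ is uniform on $[0,|\W|)$, and the word that it determines is uniform on $\W$.

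This word is the one that is written.
Indeed, by induction on the height, \textsc{Tree} writes the letters of its piece and leaves the stack unchanged, while \textsc{Context} writes the letters to the left of the hole and pushes trees that spell the letters to its right, the leftmost one on top.
This proves (i).

Next we count the random bits.
Consider the sum of $\lg|I|$ over the pieces created and not yet split, atomic ones included.
It decreases by $1$ at each bit read, and \cref{lem:split}(i) shows that it does not change otherwise.
It ends at $0$, since an atomic type has a single piece.
Consequently, if the bits read after the initial loop are charged to its last round, every round costs the bits used to draw $u$ and exactly $f$ more.
By~\eqref{eq:root}, the expected number of rounds is at most $1+\delta$.
Wald's identity and \cref{lem:ky} give
\[
\E F\le(1+\delta)(\lg\mu^++2+f)\le(1+\delta)(\Ent+2+2\delta).
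\]
Since $\Ent=O(n)$, this is at most $\Ent+2+1/n$ when $\gamma_0$ is large enough.
The lower bound in (ii) is \cref{lem:ky}.

It remains to bound the time.
A round with $u\ge\mu$ has probability at most $\delta$ and costs $n^{O(1)}$, with an exponent independent of $\gamma_0$.
For $\gamma_0$ large enough, the first line and the initial loop therefore take expected time $\log^{O(1)}n$.

For a piece $\pi$ of the decomposition, of type $\alpha$ and size $s_\pi$, put $\lambda_\pi=\lg(s_\pi+2)$.
Let $\ell_\pi=\lg(N_\alpha/|I|)\ge0$, where $I$ is its interval when it is created, and let $\beta_\pi$ be the number of bits read while it is split.
Its record has $O(\ell_\pi+\lambda_\pi)$ bits.
We keep the recursion stack and the stack of postponed records on two tapes.
Each record is pushed and popped $O(1)$ times, and the work tapes are cleared after each split, in time proportional to that of the split.
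In particular, a small piece never handles an address or a counter of $\log n$ bits.
By \cref{lem:split}, there is a constant $\kappa\ge1$ such that
\begin{equation}\label{eq:cost}
\mathrm{cost}(\pi)=O\big((\ell_\pi+1)\lambda_\pi^\kappa+X_\pi(s_\pi+2)^a\big),\qquad
\beta_\pi=O(\lambda_\pi+X_\pi s_\pi),
\end{equation}
where $X_\pi$ is $1$ if the rank of $\pi$ is bad and $0$ otherwise.

The terms in $\ell_\pi$ account for the digits that a piece inherits from its ancestors.
By \cref{lem:split}(i) and $N(c)\le N$, the three parts $\pi'$ of $\pi$ satisfy $\sum_{\pi'}\ell_{\pi'}\le\ell_\pi+\beta_\pi$.
Let $g_\pi=(h_\pi+1)\lambda_\pi^\kappa$, where $h_\pi$ is the height of $\pi$.
Then $g_{\pi'}\le g_\pi-\lambda_\pi^\kappa$, so that
\[
\ell_\pi\lambda_\pi^\kappa\le\ell_\pi g_\pi-\sum_{\pi'}\ell_{\pi'}g_{\pi'}+\beta_\pi g_\pi.
\]
Summing over the pieces gives $\sum_\pi\ell_\pi\lambda_\pi^\kappa\le\ell_\rt\,g_\rt+\sum_\pi\beta_\pi g_\pi$.
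We have $g_\pi=O(\lambda_\pi^{\kappa+1})$ by \cref{lem:sizes}, and $a\ge2$, so that~\eqref{eq:cost} bounds the total cost by
\[
O\Big(\ell_\rt\log^{\kappa+1}n+\sum_\pi\lambda_\pi^{\kappa+2}+\sum_\pi X_\pi(s_\pi+2)^a\Big).
\]
Here $\ell_\rt=O(\log n)$, except with probability at most $\delta$, and $\ell_\rt=O(n)$ always.
The first term thus has polylogarithmic expectation.
The second is $O(n)$ by \cref{lem:sizes}.
For the third, fix a position in the infinite ternary tree.
Since $U$ is uniform and the maps $\Psi_\alpha$ are bijections, an induction on the depth shows that, conditionally on this position holding a piece of type $\alpha$, its rank is uniform on $[0,N_\alpha)$.
Under this conditioning, $X_\pi(s_\pi+2)^a$ has expectation $O(1)$, by the choice of $\gamma$.
The expectation of the third term is then at most a constant times the expected number of pieces, which is $O(n)$.
This proves (iii).
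\end{proof}

\begin{proof}[Proof of \cref{cor:words}]
We apply \cref{thm:main} to the language of all words, and simulate the machine in the bit-RAM.
In that model, an access to an entry of $O(\log n)$ bits in an array of polynomial size, or an addition of two such entries, costs $O(\log n)$.
Our machine uses polynomial space.
Up to the end of the initial loop, we simulate it step by step, at a polylogarithmic expected cost.
At that point it is known that exactly $\lg|I|=O(n)$ further bits will be read.
We read them at once and store them on a tape, after which the computation is deterministic.

We then use the block simulation of~\cite{HPV}.
Cut the tapes into blocks of $B=\Theta(\log n)$ cells, and tabulate the effect of $B$ steps on the state and on the three blocks around each head.
If $B/\log n$ is a small enough constant, the table has $O(\sqrt n)$ entries of $O(\log n)$ bits, and building it costs $O(n)$.
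Each group of $B$ steps then costs $O(\log n)$ bit operations, and the expected total is $O(n)$.

For the counts $(n-1,1)$, there are $n=2^j+1$ words.
We have $2^t\bmod n=2^t$ for $0\le t\le j$, and $2^{j+i}\bmod n=2^j-2^i+1$ for $1\le i\le j$.
By \cref{lem:ky}, every sampler reads on average at least $j+1+\sum_{i=1}^j(2^{-i}-2^{-j})=\lg n+2-o(1)$ bits.
\end{proof}

\begin{proof}[Proof of \cref{thm:local}]
We use the same precision $p=p_0=\lceil\gamma_0\lg n\rceil$ for all the pieces.
The initialisation runs the initial loop and splits $\rt$, which gives $|w|$.
The structure stores the part of the decomposition that has been explored.
The letters of a piece occupy at most two intervals of positions in $w$.
These intervals, and the letter counts of the prefixes that precede them, are computed from those of its parent and from the types of the three parts, since a type records separately the counts on the two sides of the hole.
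A query about position $i$ walks down to the atomic piece that holds $w_i$, and splits the pieces on its way that have not been split yet.
It visits $O(\log n)$ pieces, by \cref{lem:sizes}.

The comparison with the ideal run does not depend on the order of the splits, provided that this order is chosen from what has been seen.
The answers therefore have the law of the answers about the uniform word determined by $U$.
By \cref{lem:sizes,lem:split}, the expected number of pieces with a bad rank in the whole decomposition of this word is $O(n^{d_0+1}2^{-p})$.
By \cref{lem:ky} and~\eqref{eq:root}, the first round reads at most $2p$ bits to draw $u$, and gives $u<\mu$, except with probability $O(2^{-p})$.
For $\gamma_0$ large enough, with probability at least $1-n^{-C}$ the first round behaves in this way and no rank is bad.
On this event, which does not depend on the queries, every split reads $O(\log n)$ bits, so that $\ell_\pi=O(\log^2n)$ for every piece.
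Every split then takes time $\log^{O(1)}n$, by \cref{lem:split}(iii).
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The structure of the grammar plays no role in the proofs: no singularity is located, and no component is classified.
Unambiguity serves only to identify words with trees.
For an ambiguous grammar in Chomsky normal form, the same algorithm draws each word with probability proportional to its number of derivations, and $\Ent$ must be replaced by the logarithm of the number of trees.

The price of this generality is paid in the constants.
The degree of the polynomial in \cref{thm:count} grows with the number of rules, so that the constant in the bound $O(n)$ is very large, and we do not expect \cref{alg:main} to compete in practice with the samplers of~\cite{BDwords,BDtrees} where they apply.
Over a fixed alphabet, the recursive method is polynomial in both $n$ and the size of the grammar.
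We do not know whether a time linear in $n$ and polynomial in the size of the grammar is possible.

Finally, the bound $\Ent+2+1/n$ is asymptotically tight for some counts, but the sampler does not attain the Knuth--Yao optimum for each input.
An optimal sampler can stop after $t$ bits only if $|\W|\le2^t$, and must then do so with probability greater than $1/2$.
This calls for an exact comparison of $|\W|$ with a power of two, which our approximations do not provide when the two numbers are extremely close.

\begin{thebibliography}{99}
\small

\bibitem{Barvinok} A.~I. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. \emph{Math. Oper. Res.} 19 (1994), 769--779.

\bibitem{BG} O.~Bernardi and O.~Gim\'enez. A linear algorithm for the random sampling from regular languages. \emph{Algorithmica} 62 (2012), 130--145.

\bibitem{BMR} A.~Bertoni, P.~Massazza and R.~Radicioni. Random generation of words in regular languages with fixed occurrences of symbols. In \emph{Proc. WORDS}, 2003.

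\bibitem{BRY} A.~S. Biswas, R.~Rubinfeld and A.~Yodpinyanee. Local access to huge random objects through partial sampling. In \emph{Proc. ITCS}, 2020. arXiv:1711.10692.

\bibitem{BDwords} O.~Bodini and F.~Durand. First-order entropic sampling of words with prescribed letter counts in linear time. arXiv:2611.30332, 2026.

\bibitem{BDtrees} O.~Bodini and F.~Durand. Entropic sampling of exact-size context-free trees in linear time. arXiv:2612.02661, 2026.

\bibitem{BP} O.~Bodini and Y.~Ponty. Multi-dimensional Boltzmann sampling of languages. In \emph{Proc. AofA}, 2010. arXiv:1002.0046.

\bibitem{Brent} R.~P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21 (1974), 201--206.

\bibitem{CL} L.~Chaumont and R.~Liu. Coding multitype forests: application to the law of the total population of branching forests. \emph{Trans. Amer. Math. Soc.} 368 (2016), 2723--2747.

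\bibitem{CMMZ} L.~Chen, B.~Ma, Y.~Mao and G.~Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Programming} 34 (1986), 251--264.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.

\bibitem{DHKW} J.~A. De Loera, R.~Hemmecke, M.~K\"oppe and R.~Weismantel. Integer polynomial optimization in fixed dimension. \emph{Math. Oper. Res.} 31 (2006), 147--153.

\bibitem{DPT} A.~Denise, Y.~Ponty and M.~Termier. Controlled non-uniform random generation of decomposable structures. \emph{Theoret. Comput. Sci.} 411 (2010), 3527--3552.

\bibitem{DZ} A.~Denise and P.~Zimmermann. Uniform random generation of decomposable structures using floating-point arithmetic. \emph{Theoret. Comput. Sci.} 218 (1999), 233--248.

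\bibitem{Gessel} I.~M. Gessel. A combinatorial proof of the multivariable Lagrange inversion formula. \emph{J. Combin. Theory Ser. A} 45 (1987), 178--195.

\bibitem{GGN} O.~Goldreich, S.~Goldwasser and A.~Nussboim. On the implementation of huge random objects. \emph{SIAM J. Comput.} 39 (2010), 2761--2822.

\bibitem{Good} I.~J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 367--380.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HKL} C.~Haase, S.~Kiefer and M.~Lohrey. Efficient quantile computation in Markov chains via counting problems for Parikh images. arXiv:1601.04661, 2016.

\bibitem{HPV} J.~Hopcroft, W.~Paul and L.~Valiant. On time versus space and related problems. In \emph{Proc. FOCS}, 1975.

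\bibitem{Immink} K.~A.~S. Immink. A practical method for approaching the channel capacity of constrained channels. \emph{IEEE Trans. Inform. Theory} 43 (1997), 1389--1399.

\bibitem{KY} D.~E. Knuth and A.~C. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}, 357--428. Academic Press, 1976.

\bibitem{LSH} P.~M. Lewis, R.~E. Stearns and J.~Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages. In \emph{Proc. Symp. on Switching Circuit Theory and Logical Design}, 1965.

\bibitem{Lumbroso} J.~Lumbroso. Optimal discrete uniform generation from coin flips, and applications. arXiv:1304.1916, 2013.

\bibitem{Patrascu} M.~P\u{a}tra\c{s}cu. Succincter. In \emph{Proc. FOCS}, 2008.

\bibitem{Sportiello} A.~Sportiello. Boltzmann sampling of irreducible context-free structures in linear time. arXiv:2105.12881, 2021.

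\end{thebibliography}

\end{document}
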